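\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Hess}{Hess}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
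\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Pathwise proofs of deep neural network\\
approximation results for Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) can approximate the solutions of many
high-dimensional partial differential equations (PDEs) at polynomial cost,
because they can imitate Monte Carlo algorithms. Grohs, Jentzen, and Salimova
formulated this principle as an abstract theorem and deduced explicit parameter
bounds for Kolmogorov PDEs with constant diffusion and nonlinear drift. We give a
short proof of their PDE theorem, under its original hypotheses and with somewhat
smaller exponents. The proof consists of one deterministic error estimate, one
integration, and one parameter count. Their abstract theorem cannot be proved as
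stated, because it is false: we exhibit rectifier networks which satisfy all of
its hypotheses although the target functions require exponentially many
parameters. We prove a corrected version by the same pathwise argument. It has
the originally claimed exponents for stable schemes, and we show that neither of
its two corrections can be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

The numerical success of deep neural networks (DNNs) on high-dimensional partial
differential equations (PDEs), see, e.g., \cite{HJE}, raises the question of how
large a DNN must be to approximate a solution in dimension $d$ with accuracy
$\eps$. Bounds which are polynomial in $d$ and $\eps^{-1}$ are known, for
instance, for Black--Scholes PDEs \cite{GHJW}, for Kolmogorov PDEs with nonlinear
coefficients \cite{JSW,RZ,HJS,BS}, for integro-differential equations \cite{GS},
and, with residual networks, for semilinear heat equations \cite{MS}. The common
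strategy goes back to \cite{GHJW,JSW}. One runs a Monte Carlo algorithm whose
coefficients are networks, fixes a favourable outcome of the randomness, and
recognizes the resulting function as a network.

Grohs, Jentzen, and Salimova \cite{GJS} state an abstract version of this
strategy as their main result, \cite[Theorem~2.3]{GJS}. From it they derive
explicit exponents for Kolmogorov PDEs, \cite[Theorem~4.5]{GJS}, a special case
of which is their opening statement, \cite[Theorem~1.1]{GJS}.\footnote{Everything
we say about \cite{GJS} concerns the arXiv version of August 2019. We have not
examined the text of the later journal version.} The purpose of the present
article is to simplify the proofs of these results. For the PDE theorems we do so
at full strength. For the abstract theorem this is impossible, since
\emph{\cite[Theorem~2.3]{GJS} is false as stated}. Its proof, and hence also the
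proof given in \cite{GJS} for the PDE theorems, depends on the inequality
$1+\alpha+\dots+\alpha^{n-1}\le e^{\alpha}$ in \cite[Lemma~2.1]{GJS}, which fails
for $\alpha=1$, $n=3$. Proposition~\ref{prop:counter} below refutes the statement
itself.

Theorem~\ref{thm:main} below is the corrected abstract theorem. It differs from
the original in two respects. Its bound contains a factor which measures the
amplification of errors by the scheme, and it spells out a condition on
architectures which the original proof uses tacitly. For stable schemes, such as
the Euler scheme, the factor is bounded and the original conclusion is recovered.

We next state the PDE result in a special case. We write $|\cdot|$ for the
Euclidean norm and $y^+$ for the componentwise positive part of a vector $y$. A
\emph{rectifier network} $\Phi$ of architecture
$\cD(\Phi)=(l_0,\dots,l_L)\in\N^{L+1}$, $L\ge1$, is a tuple of affine maps
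$a_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $1\le k\le L$. Its realization and its number
of parameters are
\[
\cR(\Phi)=a_L\circ(\cdot)^+\circ a_{L-1}\circ\dots\circ(\cdot)^+\circ a_1,
\qquad
\cP(\Phi)=\sum_{k=1}^{L}l_k(l_{k-1}+1).
\]
Whenever the exponents involved have been fixed, we abbreviate
\begin{equation}\label{eq:rdelta}
r=d^{\fd_1+\fd_2},\qquad
\delta=\max\{\fd_5+\theta(\fd_1+\fd_2),\ \fd_4+\fd_6+2\theta(\fd_1+\fd_2)\}.
\end{equation}
Thus $r\ge1$ and
$d^\delta=\max\{d^{\fd_5}r^\theta,\,d^{\fd_4+\fd_6}r^{2\theta}\}$.

\begin{theorem}\label{thm:intro}
Let $T,\kappa,p>0$, $\theta\ge1$, $\fd_1\ge\frac12$, and
$\fe,\fd_2,\dots,\fd_6\ge0$. For $d\in\N$ and $\eta\in(0,1]$ let
$\varphi_d\colon\R^d\to\R$ and $b_d\colon\R^d\to\R^d$ be functions, and let
$\phi^{0,d}_\eta$ and $\phi^{1,d}_\eta$ be rectifier networks with realizations
$\tilde\varphi\colon\R^d\to\R$ and $\tilde b\colon\R^d\to\R^d$. Suppose that for
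all $d$, $\eta$, and $x,y\in\R^d$ the initial values satisfy
\begin{equation}\label{eq:H0}
\begin{gathered}
\cP(\phi^{0,d}_\eta)\le\kappa d^{\fd_3}\eta^{-\fe},\qquad
|\varphi_d(x)-\tilde\varphi(x)|\le\eta\kappa d^{\fd_5}(r^\theta+|x|^\theta),\\
|\varphi_d(x)|\le\kappa d^{\fd_6}(r^\theta+|x|^\theta),\qquad
|\tilde\varphi(x)-\tilde\varphi(y)|
\le\kappa d^{\fd_6}(1+|x|^\theta+|y|^\theta)|x-y|,
\end{gathered}
\end{equation}
and the drifts satisfy
\begin{equation}\label{eq:H1}
\begin{gathered}
\cP(\phi^{1,d}_\eta)\le\kappa d^{\fd_3/2}\eta^{-\fe/2},\qquad
|b_d(x)-\tilde b(x)|\le\eta\kappa d^{\fd_4}(r^\theta+|x|^\theta),\\
|\tilde b(x)|\le\kappa(r+|x|),\qquad
|b_d(x)-b_d(y)|\le\kappa|x-y|.
\end{gathered}
\end{equation}
Let $u_d\in C([0,T]\times\R^d,\R)$ be a viscosity solution of at most polynomial
growth of
\[
\partial_tu_d=\langle b_d,\nabla_xu_d\rangle+\Delta_xu_d,
\qquad u_d(0,\cdot)=\varphi_d .
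\]
Then there is a constant $c$ such that for all $d\in\N$ and $\eps\in(0,1]$ some
rectifier network $\Psi$ with $\cR(\Psi)\in C(\R^d,\R)$ satisfies
$\|u_d(T,\cdot)-\cR(\Psi)\|_{L^p([0,1]^d)}\le\eps$ and
\begin{equation}\label{eq:pdebound}
\cP(\Psi)\le c\,
d^{\,6\fd_6+(6\theta+2)(\fd_1+\fd_2)+\max\{4,\fd_3\}+\fe\delta}\;
\eps^{-\max\{\fe+4,\ \fe/2+6\}} .
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:pde}, which allows general
constant diffusion matrices and general measures. Conditions
\eqref{eq:H0}--\eqref{eq:H1} are those of \cite{GJS}, where $\varphi_d$ and $b_d$
are called $\varphi_{0,d}$ and $\varphi_{1,d}$. The bound stated there has
$6\theta+6$ in place of $6\theta+2$, and $\eps^{-(\fe+6)}$ as its last factor, so
it is implied by \eqref{eq:pdebound}.

The closest earlier proofs are the following. Jentzen, Salimova, and Welti
\cite{JSW} obtain polynomial bounds with unspecified exponents. They compare the
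diffusion with an Euler scheme driven by a network, as we do, by means of strong
and weak perturbation estimates for stochastic differential equations. The
argument in \cite{GJS} imports these estimates, passes through a second Euler
scheme with exact coefficients, and propagates moments and errors by recursions
in $L^p$. It counts parameters with a network calculus of thirty definitions and
lemmas built on \cite{GHJZ}. Baggenstos and Salimova \cite{BS} simplify the
construction of the network by changing the class to residual networks, and they
retain the weak error estimates of \cite{JSW}. Reisinger and Zhang \cite{RZ} and
Gonon and Schwab \cite{GS} treat more general equations under different
hypotheses.

Two observations shorten the argument. First, every error term is bounded, path
by path, by a power of a single random variable $S$. The comparison of
trajectories is then deterministic, and only one moment of $S$ has to be
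computed. This removes the weak error analysis, the intermediate scheme, the
moment recursions, and the H\"older splittings. Second, each network operation we
need enlarges all widths by at most some factor $\lambda$, and so enlarges the
number of parameters by at most $\lambda^2$. This replaces the network calculus.
Apart from the Feynman--Kac formula, our proof of the PDE theorem uses only
textbook inequalities. The underlying devices are not new. Treating an equation
with additive noise path by path is classical. The use of $y=y^+-(-y)^+$ to join
networks appears in Petersen and Voigtlaender \cite{PV}, and the representation of
Euler steps and averages by networks appears in \cite{GHJW,JSW}.

Section~\ref{sec:main} contains the corrected abstract theorem and the
counterexamples. Section~\ref{sec:ann} contains the parameter count, and
Section~\ref{sec:pde} the proof of the PDE theorem. Sections~\ref{sec:ann}
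and~\ref{sec:pde} can be read without Section~\ref{sec:main}. No result of
\cite{GJS} is used.

\section{Deep neural network (DNN) approximations}\label{sec:main}

The goal of this section is Theorem~\ref{thm:main}. Setting~\ref{set} restates
the hypotheses of \cite[Theorem~2.3]{GJS} in shorter notation.
Definition~\ref{def:amp} introduces the factor which is missing from its
conclusion, and Lemma~\ref{lem:apriori} shows that such a factor is always
available. Subsection~\ref{sec:counter} shows that both corrections are needed.

\subsection{Setting and a priori bounds}

\begin{setting}\label{set}
Fix a probability space $(\Omega,\mathcal F,\P)$, numbers $\fn_0>0$,
$\fn_1,\fn_2,\fe,\fd_0,\dots,\fd_6\ge0$, $\fC,p,\theta\ge1$, and a sequence
$(M_N)_{N\in\N}$ in $\N$. Let $\bN$ be an arbitrary set with maps
$\cP\colon\bN\to\N$, $\cD\colon\bN\to\bigcup_{L\ge2}\N^L$, and
$\cR\colon\bN\to\bigcup_{k,l\in\N}C(\R^k,\R^l)$. For $N,M,d\in\N$ and
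$\eta\in(0,1]$ let the following be given:
\begin{itemize}
\item a Borel probability measure $\nu_d$ on $\R^d$ and random vectors
$Z^{N,d,m}_n$ in $\R^d$, where $0\le n<N$ and $1\le m\le M_N$;
\item continuous maps $u_d\colon\R^d\to\R$,
$f_{N,d}\colon\R^d\times\R^d\to\R^d$, and $g_{M,d}\colon(\R^d)^M\to\R$;
\item a map $\tilde f_{N,d,\eta}\colon\R^d\times\R^d\to\R^d$ which is Borel
measurable in its first argument and satisfies
$\tilde f_{N,d,\eta}(z,\cdot)\in\cR(\bN)$ for every $z$, and a map
$\tilde g_{M,d,\eta}\colon(\R^d)^M\to\R$ in $\cR(\bN)$;
\item a set $\fN_{d,\eta}\subseteq\bN$ with
$\cR(\fN_{d,\eta})\subseteq C(\R^d,\R^d)$.
\end{itemize}
We usually suppress the indices $N,M,d,\eta$, and we write $\|\cdot\|_q$ for the
norm of $L^q(\nu_d\otimes\P)$. Define functions of
$(x,\omega)\in\R^d\times\Omega$ by
\[
Y^m_0=\tilde Y^m_0=x,\qquad
Y^m_{n+1}=f(Z^m_n,Y^m_n),\qquad
\tilde Y^m_{n+1}=\tilde f(Z^m_n,\tilde Y^m_n),
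\]
and put $Y_N=(Y^m_N)_{m\le M_N}$ and $\tilde Y_N=(\tilde Y^m_N)_{m\le M_N}$. These
functions are jointly measurable, because $\tilde f$ is measurable in one
argument and continuous in the other. Assume the following for all values of the
indices.
\begin{itemize}
\item[(A1)] $\|u_d-g(Y_N)\|_p\le\fC d^{\fd_0}N^{-\fn_0}$,\quad
$\|Z^m_n\|_{2p\theta}\le\fC d^{\fd_1}$,\quad and\quad
$\|x\|_{2p\theta}\le\fC r$.
\item[(A2)] For all $x,y,z\in\R^d$,
\begin{align}
|f(z,x)-\tilde f(z,x)|&\le\eta\,\fC\,d^{\fd_4}(r^\theta+|x|^\theta),
\label{eq:ferr}\\
|f(z,x)-f(z,y)|&\le\fC\,|x-y|,\label{eq:flip}\\
|\tilde f(z,x)|&\le(1+\fC/N)|x|+\fC d^{\fd_2}(d^{\fd_1}+|z|).\label{eq:fgrow}
\end{align}
\item[(A3)] For all $x=(x^m)_{m\le M}$ and $y=(y^m)_{m\le M}$ in $(\R^d)^M$,
\begin{align*}
|g(x)-\tilde g(x)|&\le\frac{\eta\fC d^{\fd_5}}{M}
\sum_{m=1}^M(r^\theta+|x^m|^\theta),\\
|\tilde g(x)-\tilde g(y)|&\le\frac{\fC d^{\fd_6}}{M}
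\sum_{m=1}^M(r^\theta+|x^m|^\theta+|y^m|^\theta)\,|x^m-y^m| .
\end{align*}
\item[(A4)] Some $\fI_d\in\bigcap_\eta\fN_{d,\eta}$ realizes the identity and has
$\cP(\fI_d)\le\fC d^{\fd_3}$. For each $\Phi\in\fN_{d,\eta}$ there is a family
$(\phi_z)_{z\in\R^d}$ in $\fN_{d,\eta}$ such that $\cD(\phi_z)$ does not depend
on $z$ and
\[
\cR(\phi_z)=\tilde f(z,\cdot)\circ\cR(\Phi),\qquad
\cP(\phi_z)\le\cP(\Phi)+\fC N^{\fn_1}d^{\fd_3}\eta^{-\fe}.
\]
\item[(A5)] If $\Phi_1,\dots,\Phi_{M_N}\in\fN_{d,\eta}$ have the same value of
$\cD$, then some $\Psi\in\bN$ satisfies
$\cR(\Psi)=\tilde g\circ(\cR(\Phi_1),\dots,\cR(\Phi_{M_N}))$ and
\[
\cP(\Psi)\le\fC N^{\fn_2}\big(N^{\fn_1+1}d^{\fd_3}\eta^{-\fe}+\cP(\Phi_1)\big).
\]
\end{itemize}
Put $\fn=(\fn_1+\fn_2+1)/\fn_0$. We call $\Psi\in\bN$ an
\emph{$\eps$-approximation of $u_d$} if $\cR(\Psi)\in C(\R^d,\R)$ and
$\|u_d-\cR(\Psi)\|_{L^p(\nu_d)}\le\eps$.
\end{setting}

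The assertion of \cite[Theorem~2.3]{GJS} is that in Setting~\ref{set} there is a
constant $c$ such that, for all $d\in\N$ and $\eps\in(0,1]$, the function $u_d$
has an $\eps$-approximation with
\begin{equation}\label{eq:claimed}
\cP(\Psi)\le c\,d^{\,\fd_0\fn+\fd_3+\fe\delta}\,\eps^{-\fn-\fe}.
\end{equation}
To apply (A5), the proof in \cite{GJS} takes for granted that the networks built
along different sample paths have equal architectures. This does not follow from
(A4). It does follow from the next condition, which the usual composition rules
satisfy.
\begin{itemize}
\item[(D)] For fixed $N,d,\eta$, the families in (A4) can be chosen so that
$\cD(\phi_z)$ depends on $\Phi$ only through $\cD(\Phi)$.
\end{itemize}

\begin{definition}[Amplification factors]\label{def:amp}
For $N\in\N$ let $\tau_N,L_N\ge0$ and $K_N\ge1$ be such that the following holds
for all $d$ and $\eta$. Inequality \eqref{eq:ferr} holds with $\tau_N$ in place
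of $\fC$, inequality \eqref{eq:flip} holds with $L_N$ in place of $\fC$, and for
each $m\le M_N$ there is a measurable
$S_m\colon\R^d\times\Omega\to[1,\infty)$, not depending on $\eta$, with
\[
\max_{0\le n\le N}|\tilde Y^m_n|\le rS_m,\qquad \|S_m\|_{2p\theta}\le K_N .
\]
Then we call the numbers
$\Gamma_N=K_N^{2\theta}\big(1+\tau_N\sum_{k=0}^{N-1}L_N^k\big)$
\emph{amplification factors}. The scheme is \emph{stable} if it has a bounded
sequence of amplification factors.
\end{definition}

\begin{lemma}\label{lem:apriori}
In Setting~\ref{set} one can always take $\tau_N=L_N=\fC$ and
$K_N=3\fC^2e^{\fC}N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Define $S_m$ by
$rS_m=e^{\fC}\big(|x|+\fC d^{\fd_2}\sum_{n<N}(d^{\fd_1}+|Z^m_n|)\big)$. Then
$S_m\ge1$. Iterating \eqref{eq:fgrow} and using $(1+\fC/N)^N\le e^{\fC}$ gives
$|\tilde Y^m_n|\le rS_m$. By (A1),
$\|S_m\|_{2p\theta}\le e^{\fC}(\fC+\fC(1+\fC)N)\le3\fC^2e^{\fC}N$.
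\end{proof}

\subsection{A corrected approximation result for Monte Carlo algorithms}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set} and \textup{(D)}, and let $(\Gamma_N)_{N\in\N}$ be
amplification factors. Then there is a constant $c$ such that, for all $d\in\N$
and $\eps\in(0,1]$, the function $u_d$ has an $\eps$-approximation $\Psi$ with
\begin{equation}\label{eq:main}
\cP(\Psi)\le c\,\Gamma_N^{\fe}\,d^{\,\fd_0\fn+\fd_3+\fe\delta}\,\eps^{-\fn-\fe},
\qquad\text{where}\quad
N=\big\lceil(2\fC d^{\fd_0}/\eps)^{1/\fn_0}\big\rceil .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=M_N$ and $\Lambda=\tau_N\sum_{k<N}L_N^k$. For every $\eta$ and at every
point $(x,\omega)$, adding and subtracting $f(Z^m_n,\tilde Y^m_n)$ gives
\[
|Y^m_{n+1}-\tilde Y^m_{n+1}|
\le L_N|Y^m_n-\tilde Y^m_n|+2\eta\tau_Nd^{\fd_4}(rS_m)^\theta .
\]
Hence $|Y^m_N-\tilde Y^m_N|\le2\eta\Lambda d^{\fd_4}(rS_m)^\theta$. Letting
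$\eta\to0$ shows that $|Y^m_N|\le rS_m$ as well. We add and subtract
$\tilde g(Y_N)$ and use (A3) to obtain
\begin{align*}
|g(Y_N)-\tilde g(\tilde Y_N)|
&\le\frac{\eta\fC}{M}\sum_{m=1}^M
\Big[2d^{\fd_5}(rS_m)^\theta+6\Lambda d^{\fd_4+\fd_6}(rS_m)^{2\theta}\Big]\\
&\le6\eta\fC d^\delta(1+\Lambda)\,\frac1M\sum_{m=1}^MS_m^{2\theta}.
\end{align*}
The $L^p$ norm of the right side is at most $6\eta\fC d^\delta\Gamma_N$. Choose
$\eta=\eps/(12\fC d^\delta\Gamma_N)\in(0,1]$. Then (A1) and the choice of $N$
give $\|u_d-\tilde g(\tilde Y_N)\|_p\le\eps$. By Tonelli's theorem, some
$\omega\in\Omega$ satisfies
$\|u_d-\tilde g(\tilde Y_N(\cdot,\omega))\|_{L^p(\nu_d)}\le\eps$.

For each $m$, start from $\fI_d$ and apply (A4) successively with
$z=Z^m_0(\omega),\dots,Z^m_{N-1}(\omega)$. This produces
$\Phi_m\in\fN_{d,\eta}$ with $\cR(\Phi_m)=\tilde Y^m_N(\cdot,\omega)$ and
$\cP(\Phi_m)\le2\fC N^{\fn_1+1}d^{\fd_3}\eta^{-\fe}$. By (D), the $M$
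architectures agree after each step. Therefore (A5) yields an
$\eps$-approximation with
$\cP(\Psi)\le3\fC^2N^{\fn_1+\fn_2+1}d^{\fd_3}\eta^{-\fe}$. Substituting the value
of $\eta$ and the bound $N\le2(2\fC d^{\fd_0}/\eps)^{1/\fn_0}$ gives
\eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:main}
Assume Setting~\ref{set} and \textup{(D)}.
\begin{enumerate}[(i)]
\item If the scheme is stable, or if $\fe=0$, then the original conclusion
\eqref{eq:claimed} holds.
\item If \eqref{eq:flip} holds with $1+\fC/N$ in place of $\fC$, then
\eqref{eq:claimed} holds with $\fn+\fe(2\theta+1)/\fn_0$ in place of $\fn$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Amplification factors exist by Lemma~\ref{lem:apriori}, and in case (i) they can
be chosen with $\Gamma_N^{\fe}$ bounded. In case (ii), take $L_N=1+\fC/N$ and the
values of $\tau_N$ and $K_N$ from Lemma~\ref{lem:apriori}. Then
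$\Gamma_N=O(N^{2\theta+1})$. In both cases apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Counterexamples to the uncorrected statement}\label{sec:counter}

Condition \eqref{eq:flip} allows each step to double distances. A scheme can
therefore store arbitrary data at the scale $2^{-d}$, where networks of moderate
accuracy need not resolve them, and magnify them in $d$ steps. This is in the
spirit of the bit extraction technique of \cite{BMM}. As in \cite{Yar}, the lower
bound comes from the VC dimension. We use the following result of Goldberg and
Jerrum \cite{GJ} (see also \cite{BHLM}). There is an absolute constant $C_1$ such
that, as $\Psi$ ranges over the rectifier networks of one architecture with
scalar output and at most $Q$ parameters, the sets $\{\cR(\Psi)>0\}$ form a class
of VC dimension at most $C_1Q^2$. Below, $e_1$ is the first unit vector and $x_1$
is the first coordinate of $x$.

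\begin{prop}\label{prop:counter}
Let $\bN$ be the set of rectifier networks with the maps $\cP,\cD,\cR$ from the
introduction. There are a constant $c_0>0$ and an instance of Setting~\ref{set}
satisfying \textup{(D)} such that, for every $d\in\N$, every
$\frac18$-approximation $\Psi$ of $u_d$ has $\cP(\Psi)\ge c_0(2^d/d)^{1/2}$. In
particular, \eqref{eq:claimed} fails.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\fC=20$, $p=\theta=\fn_0=\fe=\fd_0=1$, $\fd_3=2$, all other exponents zero,
$M_N=1$, and $Z^m_n=0$. Fix $d$, put $J=2^d$, and let $\beta\in\{0,1\}^J$ be a
vector to be chosen later. Define a continuous $F\colon\R\to[0,1]$ by
\[
F(t)=\min\{2t,1\}\quad(t\ge0),\qquad F(-j/J)=\beta_j/J\quad(1\le j\le J),
\]
with $F$ affine on each interval $[-j/J,-(j-1)/J]$ and constant on
$(-\infty,-1]$. Then $F$ is $2$-Lipschitz, and its iterates satisfy
$F^{\circ N}(-j/J)=\beta_j$ for $N>d$. Let $\nu_d$ be uniform on the points
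$-(j/J)e_1$, $1\le j\le J$, and put
\[
u_d(x)=F^{\circ(d+1)}(x_1),\qquad f(z,x)=F(x_1)e_1 .
\]
Let $g=\tilde g$ be the average of the first coordinates of its $M$ arguments.

We check the hypotheses. The error in (A1) vanishes for $N>d$ and is at most
$1\le d/N$ otherwise. The moment bounds in (A1), and (A3), are immediate. Let
$k=\lceil1/\eta\rceil$. Let $\tilde F$ be the piecewise affine interpolant of $F$
at the points $i/k$, $|i|\le k$, extended by constants outside $[-1,1]$. Then
$0\le\tilde F\le1$ and $|F-\tilde F|\le2\eta$, and $\tilde F$ is a constant plus
a linear combination of the $2k+1$ functions $(t-i/k)^+$. So
$\tilde f(z,x)=\tilde F(x_1)e_1$ is a realization and satisfies (A2).

Let $\fN_{d,\eta}$ consist of all networks with input and output dimension $d$,
and let $\fI_d$ be the identity map, viewed as a network without hidden layers.
Given $\Phi\in\fN_{d,\eta}$ of architecture $(l_0,\dots,l_{L-1},d)$, let $t$ be
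its first output coordinate. Since $\tilde F(t)=\tilde F((t+1)^+-1)$, the
function $\tilde F(t)e_1$ is realized with the architecture
$(l_0,\dots,l_{L-1},1,2k+1,d)$. The number of parameters grows by at most
$2(2k+1)+d(2k+2)\le20d/\eta$. This proves (A4) and (D). For (A5), delete all
outputs of $\Phi_1$ except the first.

It remains to choose $\beta$. To a network $\Psi$ with $\cR(\Psi)\in C(\R^d,\R)$
associate the pattern in $\{0,1\}^J$ which records at which of the points
$-(j/J)e_1$ one has $\cR(\Psi)>\frac12$. The pattern of a
$\frac18$-approximation differs from $\beta$ in at most $J/4$ places. There are
at most $2^Q$ architectures with input dimension $d$ and at most $Q$ parameters,
since $l_1+\dots+l_L\le Q$. By the VC bound and the Sauer--Shelah lemma, each of
them produces at most $(J+1)^{C_1Q^2}$ patterns. By Hoeffding's inequality, a
Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements. Hence, if
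\[
2^Q(J+1)^{C_1Q^2}<e^{J/8},
\]
then for some $\beta$ there is no $\frac18$-approximation with at most $Q$
parameters. The logarithm of the left side is at most $(1+2C_1)dQ^2$. We may thus
take $Q=\lfloor c_0(2^d/d)^{1/2}\rfloor$ with $c_0=\frac13(1+2C_1)^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:D}
Condition (D) cannot be omitted either, even if $\fe=0$. Take $\fC=2$,
$p=\theta=\fn_0=\fd_0=1$, all other exponents zero, $M_N=2$, $Z^1_n=0$, and
$Z^2_n=e_1$. Let $u_d\equiv1$, let $\nu_d$ be the point mass at $0$, and put
\[
f(z,x)=\tilde f(z,x)=x+\frac{\min\{|z|,1\}}{\max\{N,d\}}\,e_1 .
\]
Let $g=\tilde g$ be $(x,y)\mapsto y_1-x_1$ for $M=2$ and zero for $M\ne2$. Then
$g(Y_N)=\min\{1,N/d\}$, and (A1)--(A3) hold. Let $\bN$ consist of all pairs
$(\psi,k)$ of a continuous map $\psi$ between Euclidean spaces and a label
$k\in\N$, subject to one restriction: $|\psi(0)|\le\frac12$ if
$\psi\in C(\R^l,\R)$ with $l\ge4$. Put $\cR(\psi,k)=\psi$, $\cD(\psi,k)=(k,k)$,
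$\cP\equiv1$, and
\[
\fN_{d,\eta}=\{(x\mapsto x+se_1,\,k)\colon s\ge0,\ k\in\N,\ |sd-k|\le1\}.
\]
Then (A4) holds, with the label $1$ for $\fI_d$ and the label
$\lfloor sd\rfloor+1$ for every $\phi_z$. Two shifts with the same label differ
by at most $2/d$, so (A5) holds too. However, for $d\ge4$ and $\eps<\frac12$ the
function $u_d$ has no $\eps$-approximation at all.
\end{remark}

\section{Artificial neural network (ANN) representations}\label{sec:ann}

From now on all networks are rectifier networks. The next lemma is the only fact
about them which Section~\ref{sec:pde} requires.

\begin{lemma}\label{lem:ann}
Let $\phi^0$ and $\phi^1$ be networks with realizations
$\tilde\varphi\colon\R^d\to\R$ and $\tilde b\colon\R^d\to\R^d$. Let $M,N\in\N$,
$h\in\R$, and $z^m_n\in\R^d$ for $1\le m\le M$, $0\le n<N$. Write
$E_z(x)=x+h\tilde b(x)+z$. Then there is a network $\Psi$ with
\[
\cR(\Psi)=\frac1M\sum_{m=1}^M
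\tilde\varphi\circ E_{z^m_{N-1}}\circ\dots\circ E_{z^m_0},
\qquad
\cP(\Psi)\le4M^2\big(\cP(\phi^0)+9Nd^2\,\cP(\phi^1)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ann}]
An affine map $\R^k\to\R^l$ has $l(k+1)$ parameters. If $k$ and $l$ grow by
factors of at most $\lambda\ge1$, this number grows by a factor of at most
$\lambda^2$. We use this three times.

\emph{One step} ($\lambda=3d$). Add to each hidden layer of $\phi^1$ another $2d$
neurons holding $(x^+,(-x)^+)$. In the last affine map, multiply the old output
by $h$ and add $x^+-(-x)^++z$. (If $\phi^1$ has no hidden layer, then $E_z$ is
affine and no neurons are needed.) Since $l+2d\le3dl$, this realizes $E_z$ with
at most $9d^2\cP(\phi^1)$ parameters and an architecture independent of $z$.

\emph{One path} ($\lambda=2$). Join $N$ such networks and $\phi^0$ in series. At
each junction replace the output $y$ by the hidden layer $(y^+,(-y)^+)$, from
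which the next affine map reads $y=y^+-(-y)^+$. The input and output dimensions
of each affine map at most double, so the chain has at most
$4(\cP(\phi^0)+9Nd^2\cP(\phi^1))$ parameters.

\emph{The average} ($\lambda=M$). The $M$ chains have the same architecture. Run
them side by side on a common input, and average their outputs in the last affine
map. This multiplies each hidden width by $M$.
\end{proof}

\section{Kolmogorov partial differential equations (PDEs)}\label{sec:pde}

Here we prove Theorem~\ref{thm:pde}, which contains \cite[Theorem~4.5]{GJS}, and
deduce Theorem~\ref{thm:intro}. The proof combines Lemma~\ref{lem:ann} with the
deterministic estimate in Lemma~\ref{lem:path}.

\subsection{Pathwise error analysis for the Euler method}

\begin{lemma}\label{lem:path}
Let $T,\kappa>0$, $\theta\ge1$, $\fe,\fd_1,\dots,\fd_6\ge0$, and assume
\eqref{eq:H0}--\eqref{eq:H1} for all $d$ and $\eta$. Fix $d,N\in\N$ and
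$\eta\in(0,1]$, and put $h=T/N$ and $\underline t=h\lfloor t/h\rfloor$. Given
$x\in\R^d$ and $w\in C([0,T],\R^d)$ with $w_0=0$, let $X$ and $\tilde X$ be the
continuous solutions of
\begin{equation}\label{eq:paths}
X_t=x+\int_0^tb_d(X_s)\,ds+w_t,\qquad
\tilde X_t=x+\int_0^t\tilde b(\tilde X_{\underline s})\,ds+w_t,
\end{equation}
and put
\[
S=1+\frac1r\Big(|x|+\sup_{t\le T}|w_t|
+\sqrt N\int_0^T|w_t-w_{\underline t}|\,dt\Big).
\]
Then, with a constant $C$ depending only on $T$, $\kappa$, and $\theta$,
\begin{align}
\sup\nolimits_{t\le T}\big(|X_t|+|\tilde X_t|\big)&\le CrS,\label{eq:size}\\
|\varphi_d(X_T)-\tilde\varphi(\tilde X_T)|
&\le C\big(d^{\fd_6}r^{\theta+1}N^{-1/2}+\eta d^\delta\big)S^{2\theta}.
\label{eq:patherr}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The value of $C$ may change from line to line. Letting $\eta\to0$ in
\eqref{eq:H1} gives $|b_d(y)|\le\kappa(r+|y|)$. So if $v(t)$ denotes either
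$\sup_{s\le t}|X_s|$ or $\sup_{s\le t}|\tilde X_s|$, then
$v(t)\le rS+\kappa\int_0^t(r+v(s))\,ds$. Gronwall's inequality gives
\eqref{eq:size}.

By \eqref{eq:size} and \eqref{eq:H1} we have
$|\tilde X_s-\tilde X_{\underline s}|\le ChrS+|w_s-w_{\underline s}|$. Adding and
subtracting $b_d(\tilde X_{\underline s})$ therefore yields
\[
|b_d(X_s)-\tilde b(\tilde X_{\underline s})|
\le\kappa|X_s-\tilde X_s|+ChrS+\kappa|w_s-w_{\underline s}|
+C\eta d^{\fd_4}(rS)^\theta .
\]
The terms $w_t$ cancel in $X_t-\tilde X_t$, and
$\int_0^T|w_s-w_{\underline s}|\,ds\le N^{-1/2}rS$. Hence Gronwall's inequality
gives
\[
|X_T-\tilde X_T|\le C\big(N^{-1/2}rS+\eta d^{\fd_4}(rS)^\theta\big).
\]
Finally, we add and subtract $\tilde\varphi(X_T)$ and use \eqref{eq:H0} and
\eqref{eq:size}:
\[
|\varphi_d(X_T)-\tilde\varphi(\tilde X_T)|
\le C\eta d^{\fd_5}(rS)^\theta+Cd^{\fd_6}(rS)^\theta\,|X_T-\tilde X_T| .
\]
Since $S\ge1$ and $\theta+1\le2\theta$, the last two displays and
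\eqref{eq:rdelta} imply \eqref{eq:patherr}.
\end{proof}

\subsection{DNN approximations of the solutions}

\begin{theorem}\label{thm:pde}
Let $T,\kappa>0$, $\theta\ge1$, $p\ge2$, and $\fe,\fd_1,\dots,\fd_6\ge0$. For
$d\in\N$ and $\eta\in(0,1]$ let the functions $\varphi_d,b_d$ and the networks
$\phi^{0,d}_\eta,\phi^{1,d}_\eta$ satisfy \eqref{eq:H0}--\eqref{eq:H1}. Let
$A_d\in\R^{d\times d}$ be symmetric positive semidefinite matrices and $\nu_d$
Borel probability measures on $\R^d$ with
\[
\Trace(A_d)\le\kappa d^{2\fd_1},\qquad
\Big(\int_{\R^d}|x|^{2p\theta}\,\nu_d(dx)\Big)^{1/(2p\theta)}\le\kappa r .
\]
Let $u_d\in C([0,T]\times\R^d,\R)$ be a viscosity solution of at most polynomial
growth of
\begin{equation}\label{eq:pde}
\partial_tu_d=\langle b_d,\nabla_xu_d\rangle+\Trace(A_d\Hess_xu_d),
\qquad u_d(0,\cdot)=\varphi_d .
\end{equation}
Then there is a constant $c$ such that for all $d\in\N$ and $\eps\in(0,1]$ some
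network $\Psi$ with $\cR(\Psi)\in C(\R^d,\R)$ satisfies
$\|u_d(T,\cdot)-\cR(\Psi)\|_{L^p(\nu_d)}\le\eps$ and \eqref{eq:pdebound}.
\end{theorem}

We quote two classical facts for the proof.
\begin{itemize}
\item \emph{Feynman--Kac formula} (\cite[Section~4.4]{HHJ}; see
\cite[Theorem~3.1]{JSW} for this form). Let $b_d$ be Lipschitz and let
$\varphi_d$ be continuous and of at most polynomial growth. Then \eqref{eq:pde}
has exactly one viscosity solution of at most polynomial growth. It is
$u_d(t,x)=\E[\varphi_d(X_t)]$, where $X$ solves \eqref{eq:paths} with
$w=\sqrt{2A_d}\,W$ for a standard Brownian motion $W$ in $\R^d$.
\item \emph{Marcinkiewicz--Zygmund inequality} (\cite[Section~10.3]{CT}, combined
with the triangle inequality in $L^{p/2}$). For $p\ge2$ there is a constant $C_p$
such that all independent and identically distributed
$\xi_1,\dots,\xi_M\in L^p(\P)$ satisfy
\begin{equation}\label{eq:MZ}
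\Big\|\E[\xi_1]-\frac1M\sum_{m=1}^M\xi_m\Big\|_{L^p(\P)}
\le C_pM^{-1/2}\|\xi_1\|_{L^p(\P)} .
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Let $M,N\in\N$ and $\eta\in(0,1]$. Constants below do not depend on
$d,\eps,M,N,\eta$, and $\|\cdot\|_q$ is the norm of $L^q(\nu_d\otimes\P)$. Let
$w^1,\dots,w^M$ be independent copies of $w=\sqrt{2A_d}\,W$. Let
$X^m,\tilde X^m,S_m$ be the objects of Lemma~\ref{lem:path} for $(x,w^m)$. They
depend continuously on $(x,w^m)$ and are therefore jointly measurable in
$(x,\omega)$.

Put $q=2p\theta$. The coordinates of $w_t-w_s$ are centred Gaussian variables, so
the triangle inequality in $L^{q/2}$ gives
\[
\|w_t-w_s\|_q^2\le\sum_{i=1}^d\|(w_t-w_s)_i\|_q^2
\le C|t-s|\Trace(A_d)\le C|t-s|\,r^2 .
\]
Thus $\sqrt N\,\|w_t-w_{\underline t}\|_q\le Cr$, and Doob's maximal inequality
gives $\|\sup_{t\le T}|w_t|\|_q\le Cr$. With the moment bound for $\nu_d$ and
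Minkowski's inequality we obtain
\begin{equation}\label{eq:Smoment}
\|S_m\|_{2p\theta}\le C .
\end{equation}

By \eqref{eq:H0}, $\varphi_d$ is a locally uniform limit of continuous functions
and grows at most polynomially. Hence $u_d(T,x)=\E[\varphi_d(X^1_T)]$. Moreover,
$|\varphi_d(X^m_T)|\le Cd^{\fd_6}(rS_m)^\theta$ by \eqref{eq:H0} and
\eqref{eq:size}. We apply \eqref{eq:MZ} to $\xi_m=\varphi_d(X^m_T)$ for each $x$
and take the $L^p(\nu_d)$ norm. We then replace each $\varphi_d(X^m_T)$ by
$\tilde\varphi(\tilde X^m_T)$, using \eqref{eq:patherr}. In view of
\eqref{eq:Smoment}, this gives a constant $C_0\ge1$ with
\begin{equation}\label{eq:total}
\Big\|u_d(T,\cdot)-\frac1M\sum_{m=1}^M\tilde\varphi(\tilde X^m_T)\Big\|_p
\le C_0\Big(\frac{d^{\fd_6}r^\theta}{\sqrt M}
+\frac{d^{\fd_6}r^{\theta+1}}{\sqrt N}+\eta d^\delta\Big).
\end{equation}
The right side is at most $\eps$ if we choose
\[
M=\big\lceil(3C_0d^{\fd_6}r^\theta/\eps)^2\big\rceil,\qquad
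N=\big\lceil(3C_0d^{\fd_6}r^{\theta+1}/\eps)^2\big\rceil,\qquad
\eta=\frac{\eps}{3C_0d^\delta}.
\]
By Tonelli's theorem, there is an $\omega$ for which the average in
\eqref{eq:total}, as a function of $x$, is within $\eps$ of $u_d(T,\cdot)$ in
$L^p(\nu_d)$.

For this $\omega$ put $z^m_n=w^m_{(n+1)h}-w^m_{nh}$. Then $\tilde X^m_0=x$ and
$\tilde X^m_{(n+1)h}=E_{z^m_n}(\tilde X^m_{nh})$. So Lemma~\ref{lem:ann} realizes
the average by a network with
\[
\cP(\Psi)\le C\big(M^2d^{\fd_3}\eta^{-\fe}
+M^2N\,d^{2+\fd_3/2}\eta^{-\fe/2}\big).
\]
Here $M^2\le Cd^{4\fd_6}r^{4\theta}\eps^{-4}$,
$M^2N\le Cd^{6\fd_6}r^{6\theta+2}\eps^{-6}$, and
$2+\fd_3/2\le\max\{4,\fd_3\}$. This proves \eqref{eq:pdebound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $A_d$ be the identity matrix and let $\nu_d$ be uniform on $[0,1]^d$. Since
$\fd_1\ge\frac12$, we have $\Trace(A_d)=d\le d^{2\fd_1}$, and
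$|x|\le\sqrt d\le r$ on the cube. Apply Theorem~\ref{thm:pde} with
$\max\{\kappa,1\}$ and $\max\{p,2\}$ in place of $\kappa$ and $p$, and use that
$\|\cdot\|_{L^p(\nu_d)}$ is nondecreasing in $p$.
\end{proof}

\begin{remark}
The Euler scheme $f(z,x)=x+hb_d(x)+z$, $\tilde f(z,x)=x+h\tilde b(x)+z$, driven
by the increments of $w^m$, is stable in the sense of Definition~\ref{def:amp}.
Indeed, by \eqref{eq:H1} one can take $\tau_N=\kappa T/N$ and
$L_N=1+\kappa T/N$, so that $1+\tau_N\sum_{k<N}L_N^k=L_N^N\le e^{\kappa T}$. By
\eqref{eq:size} and \eqref{eq:Smoment} one can take $K_N$ independent of $N$. The
factor $\Gamma_N^{\fe}$ in Theorem~\ref{thm:main} thus costs only a constant for
the scheme to which \cite{GJS} applies its abstract theorem.
\end{remark}

\end{document}
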